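# Computational Thresholds for Partial Optimality in Cubic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial optimality algorithm fixes variables of a hard problem to provably optimal values. We study which variables of cubic correlation clustering can be fixed in polynomial time when the costs come from a planted partition of $n$ elements and Gaussian noise of level $\sigma$. The conditions implemented so far fix nothing for $\sigma\ge1$. We give conditions, valid for every instance, that certify each planted cluster of size about $\sigma^{5/6}\sqrt n$, whatever the sizes of the others. They certify the entire partition if all clusters have size at least about $\sigma^{2/3}\sqrt n$. Under the hypergraphic planted clique conjecture, both sizes are optimal: below them, there are planted partitions for which no efficient algorithm fixes even one variable with non-negligible probability. This includes instances whose optimal solution is easy to find.

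## 1 Introduction

Cubic correlation clustering asks for a partition of a set whose pairs and triples are rewarded or penalized for being kept together.

**Definition 1.1.** Let $S$ be a set of $n$ elements, let $\mathcal I=\binom S2\cup\binom S3$ and let $c\in\mathbb R^{\mathcal I}$. The *cubic set partition problem* is to minimize, over all partitions $\Pi$ of $S$,
$$\phi_c(\Pi)=\sum_{C\in\Pi}\ \sum_{e\in\mathcal I,\ e\subseteq C}c_e .$$
Let $x_{ij}=1$ if $i$ and $j$ lie in the same set of $\Pi$, and $x_{ij}=0$ otherwise. A *partial optimality algorithm* reports a list of equations $x_{ij}=\beta$, and is said to *fix* these variables. For every input and all random choices, each reported equation must hold in some optimal partition.

Stein, Di Gregorio and Andres [1] ask whether partial solutions of this NP-hard problem can be computed efficiently. They give sufficient conditions and observe that these fix fewer variables as the noise or the instance grows. With pairs and triples weighted equally, their partition dataset is, up to scaling, a case of the following model.

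**Definition 1.2.** Let $\mathcal P$ be a partition of $S$, whose sets we call *blocks*, and let $1\le\sigma\le n$. Let $\bar c_e=-1$ if $e$ lies inside a block, and $\bar c_e=1$ otherwise. The *planted instance* is $c=\bar c+\sigma g$, where $g\in\mathbb R^{\mathcal I}$ is standard Gaussian.

We ask how far any efficient algorithm can go on these instances.

**Theorem 1.3.** There are a constant $\Gamma$ and a deterministic polynomial-time partial optimality algorithm, given neither $\mathcal P$ nor $\sigma$, such that the following hold with high probability.

(a) It fixes every $x_{ij}$ for which $i$ or $j$ lies in a block of size at least $\Gamma\sigma^{5/6}\sqrt{n\log n}$.

(b) It fixes all variables if all blocks have size at least $\Gamma\sigma^{2/3}\sqrt{n\log n}$.

**Theorem 1.4.** Assume the hypergraphic planted clique conjecture. Fix $\varepsilon>0$. Let $\sigma\ge n^\varepsilon$, and let at least $\varepsilon n$ elements lie in blocks of size at most $\sigma^{2/3}n^{1/2-\varepsilon}$. Then every polynomial-time partial optimality algorithm has probability $n^{-\omega(1)}$ of fixing any $x_{ij}$ for which both $i$ and $j$ lie in blocks of size at most $\sigma^{5/6}n^{1/2-\varepsilon}$.

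Thus, if a constant fraction of the elements are outliers, i.e. singleton blocks, then (a) identifies the variables that can be fixed, up to a factor $n^\varepsilon$ in the block size. If all blocks are smaller by such a factor than (b) requires, nothing can be fixed.

For the four blocks of linear size used in [1], we obtain the following noise levels, up to factors $n^{\varepsilon}$ (Section 7).

| | No outliers | $n/2$ outliers |
|---|---|---|
| The tests of [1] fix nothing from | $1$ | $1$ |
| The four blocks are certified efficiently up to | $n^{3/4}$ | $n^{3/5}$ |
| Under the conjecture, nothing is fixed efficiently beyond | $n^{3/4}$ | $n^{3/5}$ |
| The four blocks are optimal and easy to find at least up to | $n$ | $n^{7/10}$ |

The exponents have a simple meaning. The noise can conceal a spurious cluster of size up to $b\approx\sigma^{2/3}\sqrt n$ among the small blocks. It can also conceal a reward of $\sigma b\sqrt n$ for one given element to join that cluster. A block $R$ rewards each of its elements by about $|R|^2$. The two rewards are equal at $|R|\approx\sigma^{5/6}\sqrt n$.

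## 2 Related Work

The closest work is [1] and its transfer to general graphs [2]. Both use improving maps [3] and extend conditions for linear objectives [4, 5]. Their tests bound the costs across a cut term by term, so they cannot benefit from cancellation. We use the same cut and join maps, but bound their effect by norms, and only on partitions that could be optimal.

Bandeira [6] discusses algorithms that certify optimality with high probability. For graph bisection, they reach the threshold of exact recovery [6, 7]. Kim, Bandeira and Goemans [8] recover a bisection planted in a Gaussian tensor near the statistical limit. They optimize a quadratic truncation, which does not certify optimality for the original objective. Our results show that, for cubic clustering, certification has a different threshold. Peeling off large clusters [9] and projecting an independent sample [10] are known recovery techniques that we use below.

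The exponent $3/4$ comes from the certificate of Hopkins, Shi and Steurer [11] for the norm of a random tensor, and Lemma 5.1 is a variant of their bound. We know of no earlier occurrence of the threshold $\sigma^{5/6}\sqrt n$.

The proof of Theorem 1.4 follows the strategy of quiet planting [12]; see [13] for related reductions to refutation problems. The conjecture is due to Zhang and Xia [14]; see also [15]. Spreading a clique by rotations is an idea of Brennan and Bresler [16]. Amplification of success probabilities for planted clique is studied in [17]. What we add is a planting that overturns one prescribed variable in every optimal solution.

## 3 Preliminaries

*With high probability* means with probability $1-o(1)$, and *with overwhelming probability* means $1-n^{-\omega(1)}$. We compute with real numbers and allow exact Gaussian samples. In Theorem 1.4, $\mathcal P$ and $\sigma$ are computable from $n$ in time polynomial in $n$.

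For $T\in\mathbb R^{S\times S\times S}$, let $T(u,v,w)=\sum T_{pqr}u_pv_qw_r$, and let $\|T\|$ be its maximum over unit vectors. A set or an element used as an argument stands for its indicator vector. We write $T_p$ for the matrix $(T_{pqr})_{q,r}$ and $T_p[Q]$ for its restriction to $Q\times Q$.

For $c\in\mathbb R^{\mathcal I}$, define the symmetric tensor $\hat c$ by $\hat c_{ppp}=0$ and $\hat c_{pqr}=c_{\{p,q,r\}}$ otherwise. Every pair and every triple occupies six entries. Hence, with $F(C)=\hat c(C,C,C)$, we have $6\phi_c(\Pi)=\sum_{C\in\Pi}F(C)$. Singletons have $F=0$.

Next, we compare a partition $\Pi$ with a family $\mathcal R$ of disjoint non-empty subsets of $S$. Let $C_p\in\Pi$ and $R_p\in\mathcal R$ be the sets containing $p$, with $R_p=\emptyset$ if there is none. Call $C\in\Pi$ and $R\in\mathcal R$ *matched* if $|C\cap R|>\frac12\max\{|C|,|R|\}$. Every set has at most one match. Call $p$ *misplaced* unless $C_p$ and $R_p$ are matched. Let
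$$\Lambda=\sum_{p\text{ misplaced}}\big(|C_p|^2+|R_p|^2\big),\qquad d=\sum_{p\in S}\big(|C_p|^2+|R_p|^2-2|C_p\cap R_p|^2\big).$$
Here, $d$ counts the elements of $S^3$ that lie inside a set of exactly one of $\Pi$ and $\mathcal R$.

**Lemma 3.1.**

(i) $\Lambda\le2d$.

(ii) An unmatched set consists of misplaced elements and has size at most $\Lambda^{1/3}$.

(iii) If $C$ and $R$ are matched, their sizes differ by a factor less than 2, and $C\triangle R$ consists of misplaced elements. Moreover, $|C\triangle R|<\min\{|C|,|R|\}$ and $|C\triangle R|\max\{|C|,|R|\}^2\le4\Lambda$.

*Proof.* All terms of $d$ are non-negative. A misplaced $p$ has $2|C_p\cap R_p|^2\le\frac12(|C_p|^2+|R_p|^2)$, which gives (i). The other claims follow from the uniqueness of matches and from $|C\triangle R|=|C|+|R|-2|C\cap R|$. ∎

## 4 Partial Optimality Conditions

In this section, $c$ and the family $\mathcal R$ are arbitrary. The *residual* is
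$$E=\hat c-\mathbb 1_S^{\otimes3}+2\sum_{R\in\mathcal R}\mathbb 1_R^{\otimes3},$$
so that
$$F(C)=|C|^3-2\sum_{R\in\mathcal R}|C\cap R|^3+E(C,C,C).$$
Let $\kappa=10^{-3}$. Throughout the section, $b\ge1$ is a number with
$$\|E\|\le\kappa b^{3/2},\tag{1}$$
$$|E(p,R,R)|\le\kappa\max\{|R|,b\}^2\qquad\forall p\in S\ \ \forall R\in\mathcal R.\tag{2}$$
Let $R\in\mathcal R$ and $C\subseteq S$ satisfy $|C\triangle R|\le|R|$, and put $u=\mathbb 1_C-\mathbb 1_R$. Bounding $3E(u,R,R)$ by (2) and $3E(u,u,R)+E(u,u,u)$ by (1) gives
$$|E(C,C,C)-E(R,R,R)|\le7\kappa\max\{|R|,b\}^2\,|C\triangle R|.\tag{3}$$

### 4.1 Conditions on the Whole Partition

The first proposition says that misplacing an element gains at most a small multiple of $b^2$. It therefore never pays if all sets of $\mathcal R$ are large and cover $S$.

**Proposition 4.1.** Every optimal partition has $\Lambda\le nb^2$. If $\mathcal R$ is a partition into sets of size at least $b$, it is the unique optimal partition.

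*Proof.* Let $\Pi$ be optimal, with $\mu$ misplaced elements. Comparing it with $\mathcal R$, completed by singletons, gives
$$d\le\sum_{R\in\mathcal R}E(R,R,R)-\sum_{C\in\Pi}E(C,C,C).$$
Let $w_p=|C_p|^2+|R_p|^2+b^2$. By (3) and Lemma 3.1, a matched pair contributes at most $28\kappa\sum_{p\in C\triangle R}w_p$ to the right-hand side. By (1), an unmatched set $A$ contributes at most $\kappa b^{3/2}|A|^{3/2}\le\kappa\sum_{p\in A}w_p$. Only misplaced elements occur in these sums, each at most twice. Therefore
$$\Lambda/2\le d\le56\kappa(\Lambda+\mu b^2),$$
and so $\Lambda\le\mu b^2/2$. Under the additional assumption, we also have $\Lambda\ge\mu b^2$. Then $\mu=0$ and $\Pi=\mathcal R$. ∎

The next lemma says that an optimal cluster is small or lies almost entirely in one set of $\mathcal R$.

**Lemma 4.2.** Every set $C$ of an optimal partition is a disjoint union $A\cup B$ with $|B|\le b$ and $|A||B|\le b^2$, where $A=\emptyset$ or $A=C\cap Q$ for some $Q\in\mathcal R$.

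*Proof.* If $|C|\le b$, take $A=\emptyset$. Otherwise, $F(C)\le0$, since $C$ can be split into singletons. By (1),
$$2\sum_{Q\in\mathcal R}|C\cap Q|^3\ge(1-\kappa)|C|^3.$$
The largest intersection $A=C\cap Q$ thus satisfies $2|A|^2\ge(1-\kappa)|C|^2$, so $|A|\ge0.7|C|\ge0.7b$. Let $B=C\setminus A$, and note that $|B|\le|A|$. Since $B$ can be split off into singletons,
$$0\ge F(C)-F(A)\ge|C|^3-|A|^3-2|B|^3-7\|E\||A||B|^{1/2}\ge3|A|^2|B|-7\kappa b^{3/2}|A||B|^{1/2}.$$
Hence $|A|^2|B|\le(7\kappa/3)^2b^3$. Together with $|A|\ge0.7b$, this gives both claims. ∎

### 4.2 A Cut and Join Condition

We now certify one set $R$ while the rest of the optimum remains unknown. The idea is to cut $R$ from its complement and join its elements. This need not improve every partition, but the two results above restrict the partitions we have to consider.

**Proposition 4.3.** Let $R\in\mathcal R$ have size $m\ge b$, and let $\tau=\kappa m^2/(b\sqrt n)$. If
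$$\|E_p[Q]\|\le\tau\sqrt{|Q|}\qquad\forall p\in R\ \ \forall Q\in\mathcal R\cup\{S\},\tag{4}$$
then $R$ belongs to every optimal partition.

*Proof.* Let $\Pi$ be optimal. Firstly, we show for $p\in R$, $C\in\Pi$ and $Y=C\setminus R$ that
$$|E(p,Y,Y)|\le6\kappa(m^2+|Y|^2).\tag{5}$$
Removing $R$ from the decomposition in Lemma 4.2 gives $Y=A\cup B$ with the same size bounds, where $A=\emptyset$ or $A=C\cap Q$ with $Q\ne R$. By (4) for the set $S$,
$$|2E(p,A,B)+E(p,B,B)|\le3\tau b\sqrt n=3\kappa m^2.$$
Suppose $A\neq\emptyset$. By Proposition 4.1, $\tau\sqrt\Lambda\le\kappa m^2$. If $C$ and $Q$ are not matched, the elements of $A$ are misplaced. Then $|A||Q|^2\le\Lambda$, and
$$|E(p,A,A)|\le\tau|Q|^{1/2}|A|\le\tau|Q||A|^{1/2}\le\kappa m^2.$$
If they are matched, then $A'=Q\setminus A$ satisfies $|A'||Q|^2\le\Lambda$, and
$$|E(p,Q,Q)-E(p,A,A)|=|E(p,A',Q)+E(p,A',A)|\le2\tau|Q||A'|^{1/2}\le2\kappa m^2.$$
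In this case, $|Q|\le2|Y|$, so (2) gives $|E(p,Q,Q)|\le\kappa(m^2+4|Y|^2)$. This proves (5).

Secondly, let $\Pi'$ consist of $R$ and the non-empty sets $C\setminus R$ with $C\in\Pi$. For each $C$, write $X=C\cap R$, $Y=C\setminus R$, $x=|X|$ and $y=|Y|$. Since $\sum_Cx=m$,
$$6\big(\phi_c(\Pi)-\phi_c(\Pi')\big)=\sum_{C\in\Pi}(s_C+r_C)-E(R,R,R),\tag{6}$$
where
$$s_C=x(m^2-x^2)+3x^2y+3xy^2,\qquad r_C=E(X,X,X)+3E(X,X,Y)+3E(X,Y,Y).$$

If $x\le m/2$, then $s_C\ge\frac34x(m^2+y^2)$. Applying (1) to the first two terms of $r_C$ and (5) to the third gives $|r_C|\le22\kappa x(m^2+y^2)$. Hence $s_C+r_C\ge xm^2/2$. If all sets $C$ are of this kind, (6) is at least $m^3/2-\kappa m^3>0$, a contradiction.

So exactly one set $C$ has $x>m/2$. For this set, let $X'=R\setminus X$ and $x'=|X'|$. Then $s_C\ge\frac34m^2(x'+y)$. By (1)–(3),
$$\begin{aligned}
|E(X,X,X)-E(R,R,R)|&\le7\kappa m^2x',\\
|E(X,X,Y)|=|E(R,R,Y)-E(X',R,Y)-E(X',X,Y)|&\le2\kappa m^2(x'+y),\\
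|E(X,Y,Y)|&\le\kappa m^2y .
\end{aligned}$$
Thus (6) is at least $(\frac34-13\kappa)m^2(x'+y)$. By optimality, $x'=y=0$, that is, $C=R$. ∎

## 5 Efficient Testing of Partial Optimality

Conditions (2) and (4) can be evaluated directly. It remains to test (1) and to find $\mathcal R$.

### 5.1 Bounding the Residual

Let $\mathcal X$ be the set of arrays $X\in\mathbb R^{S^4}$ that are invariant under permutations of the four indices and, as $n^2\times n^2$ matrices, are positive semidefinite with trace 1. Define
$$\nu(T)^2=\max_{X\in\mathcal X}\ \sum_p\operatorname{vec}(T_p)^\top X\operatorname{vec}(T_p)=\max_{X\in\mathcal X}\Big\langle\sum_pT_p\otimes T_p,\,X\Big\rangle .$$
This semidefinite program can be solved to any fixed accuracy in polynomial time. The first expression shows that $\nu$ is a seminorm and that
$$\nu(T)^2\le\Big\|\sum_p\operatorname{vec}(T_p)\operatorname{vec}(T_p)^\top\Big\|.\tag{7}$$
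Taking $X=u^{\otimes4}$ shows that $\|T\|\le\nu(T)$ for symmetric $T$.

**Lemma 5.1.** With high probability, $\nu(\hat g)\le n^{3/4}\sqrt{\log n}$ and $\|\hat g\|=O(\sqrt n)$, and for all $p\in S$ and $Q\in\mathcal P\cup\{S\}$,
$$\|\hat g_p[Q]\|=O\big(\sqrt{|Q|\log n}\big),\qquad|\hat g(p,Q,Q)|=O\big(|Q|\sqrt{\log n}\big).$$

*Proof.* For unit vectors, $\hat g(u,v,w)$ is a centered Gaussian of variance at most 6. The last three bounds follow by a union bound, using nets of size $e^{O(\ell)}$ for unit spheres of dimension $\ell$.

For the first bound, write $\hat g$ as a sum of six tensors, each containing one occurrence of every $g_e$. Let $W$ be one of them. Its entries are independent, and each is standard Gaussian or zero. Let $J(W,W')=\sum_pW_p\otimes W'_p$. The first expression for $\nu$ gives $\langle\mathbb EJ(W,W),X\rangle\le n$ for all $X\in\mathcal X$. Hence
$$\nu(W)^2\le n+\|J(W,W)-\mathbb EJ(W,W)\|.$$
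Let $W'$ be an independent copy of $W$. Then $W^\pm=(W\pm W')/\sqrt2$ are again independent copies, and
$$J(W,W)-J(W',W')=J(W^+,W^-)+J(W^-,W^+).$$
By Jensen's inequality, $\mathbb E\,\nu(W)^2\le n+2\,\mathbb E\|J(W,W')\|$.

A series $\sum_l\gamma_lA_l$ of $N\times N$ matrices with independent standard Gaussian coefficients has expected norm at most $\sqrt{2v\log 2N}$, where $v=\max\{\|\sum A_lA_l^\top\|,\|\sum A_l^\top A_l\|\}$ [20, Theorem 4.1.1]. Given $W$, the matrix $J(W,W')$ is such a series, with $v\le n\sum_p\|W_p\|^2$. Since $\mathbb E\|W_p\|^2=O(n)$, we obtain $\mathbb E\,\nu(W)^2=O(n^{3/2}\sqrt{\log n})$. Markov's inequality completes the proof. ∎

### 5.2 Finding the Family

Define a matrix $M$ by $M_{pp}=0$ and $M_{pq}=\frac12\sum_{r\in S}(1-\hat c_{pqr})$ for $p\neq q$.

**Algorithm 1.** Let $Z=M^2$, $S'=S$ and $\mathcal R=\emptyset$. While $|S'|\ge2$:

1. Choose distinct $p,q\in S'$ that maximize $Z_{pq}$. Add the set $\{p\}\cup\{r\in S':Z_{pr}\ge Z_{pq}/2\}$ to $\mathcal R$ and remove it from $S'$.
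2. Compute the residual $E$ and a number $\bar\nu\in[\nu(E),\nu(E)+1]$. Find the least $b\ge1$ that satisfies $\bar\nu\le\kappa b^{3/2}$ and (2).
3. Report the variables determined by Propositions 4.1 and 4.3, wherever their assumptions hold.

Every reported equation holds in all optimal partitions. In particular, the equations can be imposed jointly.

**Lemma 5.2.** Let $b_0=\sigma^{2/3}\sqrt{n\log n}$. With high probability, at some stage of Algorithm 1, the family $\mathcal R$ consists of blocks and contains all blocks of size at least $b_0$.

*Proof.* Write $M=\bar M+N$ with $\bar M=\mathbb EM$. For $p\ne q$ in the same block $R$, we have $\bar M_{pq}=|R|$ and $(\bar M^2)_{pq}=|R|^2(|R|-2)$. For $p,q$ in different blocks, both entries vanish.

The off-diagonal entries in a column of $N$ have variance $\sigma^2(n+2)/4$ and pairwise covariance $\sigma^2/4$. So the covariance matrix of a column has norm at most $\sigma^2n$. If the blocks of $p$ and $q$ have size at most $m$, it follows that $(\bar MN+N\bar M)_{pq}$ is a centered Gaussian of standard deviation $O(\sigma\sqrt n\,m^{3/2})$.

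For $p\ne q$, the entry $(N^2)_{pq}$ is a quadratic form $g^\top Ag$ with mean $\sigma^2(n-2)/4$, where $A$ has rank at most $n$ and norm at most $\sigma^2n$. By the Hanson–Wright inequality [21, Theorem 6.2.1], it deviates from its mean by $O(\|A\|_F\sqrt u+\|A\|u)$ with probability at least $1-2e^{-u}$. Thus, with high probability, for all $p\neq q$ and all $m\ge b_0$ that bound the sizes of their blocks,
$$|Z_{pq}-(\bar M^2)_{pq}|=O\big(\sigma m^{3/2}\sqrt{n\log n}+\sigma^2n^{3/2}\sqrt{\log n}\big)=O(m^3/\log n).$$

Suppose that $S'$ is a union of blocks, the largest of size $m\ge b_0$. Then Step 1 chooses $p$ in a block of size $(1-o(1))m$. For $r\in S'\setminus\{p\}$, the entry $Z_{pr}$ is $(1+o(1))m^3$ if $r$ is in this block, and $o(m^3)$ otherwise. So Step 1 removes exactly this block. The claim follows by induction. ∎

*Proof of Theorem 1.3.* Consider the stage given by Lemma 5.2. With $I$ the diagonal tensor of ones,
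$$E=\sigma\hat g+I-2\sum_{Q\in\mathcal P\setminus\mathcal R}\mathbb 1_Q^{\otimes3}.$$
Lemma 5.1 and (7) give $\nu(E)\le b_0^{3/2}+1+2b_0^{3/2}$. The last sum vanishes on all entries with an index in a set of $\mathcal R$. So for $R\in\mathcal R$ and $p\in S$, we have $|E(p,R,R)|=O(\sigma|R|\sqrt{\log n})$. Since $\sigma\sqrt{\log n}=o(b_0)$, Step 2 finds $b=O(b_0)$. Proposition 4.1 now gives (b).

For $p\in R$ and $Q\in\mathcal R\cup\{S\}$, we have $\|E_p[Q]\|=O(\sigma\sqrt{|Q|\log n})$. Hence $|R|\ge b$ and (4) hold once $|R|^2$ exceeds a constant multiple of $\sigma b_0\sqrt{n\log n}=\sigma^{5/3}n\log n$. Proposition 4.3 gives (a). ∎

## 6 Limits of Partial Optimality

We use the following weak form of [15, Conjecture 1].

**Conjecture 6.1 (hypergraphic planted clique).** Let $0<\eta<1/2$ and $k=\lceil n^{1/2-\eta}\rceil$. Consider a uniformly random 3-uniform hypergraph on $n$ vertices, and the same hypergraph with all triples of a uniformly random $k$-set $K$ added. No randomized polynomial-time test distinguishes the two distributions with error probabilities that tend to zero along an infinite sequence of $n$.

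We turn a hypergraph into costs. Without a clique, the result is exactly the planted instance. With a clique, a concealed cluster captures $i$, and captures or repels $j$, as we choose.

### 6.1 The Reduction

In this section, $\lesssim$ and $\gtrsim$ hide factors polylogarithmic in $n$. We may assume $\varepsilon\le1/10$. Let
$$\eta=\varepsilon/100,\qquad\theta=n^{-\varepsilon/20},\qquad s=\sigma^{2/3}n^{1/2-\varepsilon}.$$
Fix $\beta\in\{0,1\}$ and a pair $ij$ as in Theorem 1.4. Let $m$ be the larger of the sizes of their blocks.

- **Case I:** $\sigma<n^{3/4+\varepsilon/2}$. Let $D$ be the set of elements other than $i,j$ in blocks of size at most $s$. Let $L=\lceil\sigma^{2/3}n^{-\varepsilon/2}\rceil$, split $D$ into *groups* of sizes between $L$ and $2L$, and put $t=kL$. Note that $n^{\varepsilon/6}\le L\lesssim n^{1/2-\varepsilon/6}$ and $s\le t$.
- **Case II:** $\sigma\ge n^{3/4+\varepsilon/2}$. Let $D=S\setminus\{i,j\}$ be a single group, and put $t=n$.

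In both cases, substitution shows, for large $n$,
$$(t/k)^{3/2}\le\sigma n^{-0.48\varepsilon},\qquad m^2\le\sigma^2n\le t^3,\qquad m^2+t^2+\sigma^2\le\sigma kt\,n^{-\varepsilon/10}.\tag{8}$$

Let $U\in\mathbb R^{S\times S}$ be block diagonal, with an independent uniformly random orthogonal matrix on each group, with $U_{ii}=1$ and $U_{jj}=(-1)^\beta$, and zero elsewhere. Denote its rows by $U_p$. Define a linear map $\Phi$ on $\mathbb R^{\mathcal I}$ by
$$(\Phi y)_{pq}=0,\qquad(\Phi y)_{pqr}=\hat y(U_p,U_q,U_r).$$
Since $\|U\|\le1$, we have $6\|\Phi y\|^2\le\|\hat y\|_F^2=6\|y\|^2$. So $\Phi$ is a contraction.

Given a hypergraph on $S$, draw independent standard Gaussian vectors $\gamma,z_0,z\in\mathbb R^{\mathcal I}$. Let $y_e=\gamma_e$ for pairs, $y_e=-|\gamma_e|$ for edges of the hypergraph, and $y_e=|\gamma_e|$ for all other triples. Put
$$h=\Phi y+(\mathrm{Id}-\Phi\Phi^\top)^{1/2}z_0,\qquad g=\tfrac12h+\tfrac{\sqrt3}2z,\qquad c=\bar c+\sigma g.\tag{9}$$
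If no clique is planted, then $y$, $h$ and $g$ are standard Gaussian.

### 6.2 Overturning One Variable

In this subsection, a clique $K$ is planted, and we condition on $i,j\in K$. Let $v=U\mathbb 1_K$, so that $v_i=1$, $v_j=(-1)^\beta$ and $\|v\|_2^2\le k$. The support $T$ of $v$ lies in $D\cup\{i,j\}$ and has size at most $2t$. Hence $\|v\|_1\le\sqrt{2kt}$. Write
$$v(C)=\sum_{p\in C}v_p,\qquad B=\{p:v_p>0\},\qquad V=v(B).$$

**Lemma 6.2.** With overwhelming probability, $V\gtrsim\sqrt{kt}$, and in Case II, every set $Y$ with $\sum_{p\in Y}|v_p|\le3\theta^3V$ has size at most $2\theta n$.

*Proof.* Consider a group of size $\ell$ that contains $a\ge1$ elements of $K$. There, $v$ is a standard Gaussian vector rescaled to length $\sqrt a$. Its positive entries sum to at least $\sqrt{a\ell}/4$ with probability $1-e^{-\Omega(\ell)}$. This gives the first claim in Case II.

In Case I, the expected number of elements of $K$ in a group is at most $n^{-\varepsilon/6}$. With overwhelming probability, no group contains more than $\log n$ of them, and $|K\cap D|=\Omega(k)$. So $\gtrsim k$ groups meet $K$, and $V\gtrsim k\sqrt L=\sqrt{kt}$.

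In Case II, a Chernoff bound shows that at most $\theta n$ entries have $|v_p|\le\frac\theta2\sqrt{k/n}$. Since $V\le\sqrt{kn}$, we obtain $|Y|\le\theta n+6\theta^2n$. ∎

Let $w_{pq}=0$, $w_{pqr}=v_pv_qv_r$ and $\lambda=\sigma/\sqrt{2\pi}$. Define $\xi\in\mathbb R^{\mathcal I}$ by
$$c=\bar c-\lambda w+\sigma\xi .$$
Let $\Delta(\Pi)$ be the number of $e\in\mathcal I$ that lie inside a set of exactly one of $\Pi$ and $\mathcal P$. For $a\in\mathbb R^{\mathcal I}$, let $a(p\to C)$ be the sum of $a_e$ over all $e$ with $p\in e\subseteq C\cup\{p\}$. Thus $c(p\to C)$ is the cost of having $p$ in the cluster $C$.

**Lemma 6.3.** With overwhelming probability, for all partitions $\Pi$, all $p\in\{i,j\}$, all $Q\in\mathcal P\cup\{B,\emptyset\}$ and all $C\subseteq S$,
$$|\phi_\xi(\Pi)-\phi_\xi(\mathcal P)|\le\sqrt{n\Delta(\Pi)}\,\log n,\tag{10}$$
$$|\xi(p\to C)|\le\Big(|C|+|Q|+|C\triangle Q|\sqrt{|C|+|Q|}\Big)\log n.\tag{11}$$

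*Proof.* Condition on $K$ and $U$. Firstly, we bound the means. Let $H$ be the indicator of the elements of $K^3$ with a repeated index. Since $\mathbb E\hat y=-\sqrt{2/\pi}\,(\mathbb 1_K^{\otimes3}-H)$, we have
$$\mathbb E\xi_{pq}=0,\qquad\mathbb E\xi_{pqr}=H(U_p,U_q,U_r)/\sqrt{2\pi}.$$
As $\|H\|_F^2\le3k^2$, it follows that $\|\mathbb E\xi\|_2\le k\le\sqrt n$. So the difference in (10) has mean at most $\sqrt{n\Delta(\Pi)}$ in absolute value.

For $p\in\{i,j\}$ and $q,r\neq p$, we have $H(U_p,U_q,U_r)=v_pP_{qr}$, where $P=U\operatorname{diag}(\mathbb 1_K)U^\top$ has eigenvalues in $[0,1]$. Hence $|\mathbb E\,\xi(p\to C)|\le|C|$.

Secondly, the entries of $y$ are independent, and each is distributed as $\gamma_e$ or $-|\gamma_e|$. By (9), a signed sum of $\ell$ distinct entries of $\xi$ is distributed as a $\sqrt\ell$-Lipschitz function of a standard Gaussian vector. It deviates from its mean by more than $u\sqrt\ell$ with probability at most $2e^{-u^2/2}$.

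A union bound over at most $n^n$ partitions gives (10). For (11), the sum $\xi(p\to Q)$ has at most $|Q|^2$ terms. If $|C\triangle Q|=a$, then $\xi(p\to C)-\xi(p\to Q)$ has at most $a(|C|+|Q|)$ terms, and there are at most $n^a$ such sets $C$. Take $u=\log n$ and $u=\sqrt a\log n$, respectively. ∎

The next proposition is the core of the reduction. We show that an optimal partition has one cluster close to $B$, and that this cluster decides where $i$ and $j$ go.

**Proposition 6.4.** With overwhelming probability, every optimal partition for $c$ has $x_{ij}\neq\beta$.

*Proof.* Assume the conclusions of Lemmas 6.2 and 6.3, and let $\Pi$ be optimal.

*Step 1: a cluster close to $B$.* Let $\Pi^\circ$ consist of $B$, the singletons of $T\setminus B$, and the non-empty sets $R\setminus T$ with $R\in\mathcal P$. Every $e$ counted by $\Delta(\Pi^\circ)$ lies inside $B$, or lies inside a block and meets $T$. Blocks meeting $D$ have size at most $t$. So (8) gives $\Delta(\Pi^\circ)=O(t^3+m^2)=O(t^3)$.

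For every partition $\Pi'$, by (10) and the definitions,
$$\begin{aligned}
\phi_{\bar c}(\Pi')-\phi_{\bar c}(\mathcal P)&=\Delta(\Pi'),\\
\sigma|\phi_\xi(\Pi')-\phi_\xi(\mathcal P)|&\le\tfrac12\Delta(\Pi')+\tfrac12\sigma^2n\log^2n,\\
\phi_w(\Pi')&=\tfrac16\sum_{C\in\Pi'}v(C)^3+O(k\|v\|_1).
\end{aligned}$$
By (8), $\sigma^2n\le t^3$. In particular, $\sigma k\le t^{3/2}$, so $\lambda k\|v\|_1=O(t^3)$. Therefore, $\phi_c(\Pi)\le\phi_c(\Pi^\circ)$ implies
$$\tfrac12\Delta(\Pi)+\tfrac\lambda6\Big(V^3-\sum_{C\in\Pi}v(C)^3\Big)\lesssim t^3.\tag{12}$$
The positive values among the $v(C)$ sum to at most $V$, so both terms on the left are non-negative.

Apply Lemma 3.1 with $\mathcal R=\mathcal P$. As $d=6\Delta(\Pi)$, the first term of (12) gives $\Lambda\lesssim t^3$. The second term, with Lemma 6.2 and (8), gives $\sum_Cv(C)^3\ge(1-\theta^9)V^3$.

Let $C^*\in\Pi$ maximize $v(C)$. Then $v(C^*)^2V\ge(1-\theta^9)V^3$, so $v(C^*)\ge(1-\theta^9)V$. Every other $C\in\Pi$ has $v(C\cap B)\le\theta^9V$ and $v(C)^3\ge-\theta^9V^3$. Consequently,
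$$\sum_{p\in C^*\triangle B}|v_p|\le\theta^9V,\qquad\sum_{p\in C}|v_p|\le3\theta^3V\quad\forall C\in\Pi\setminus\{C^*\}.\tag{13}$$

*Step 2: $|C^*|\lesssim t$.* This is trivial in Case II. In Case I, it follows from Lemma 3.1 if $C^*$ is unmatched or matched to a block of size at most $s$. Otherwise, $C^*$ is matched to a block $Q$ disjoint from $D$. By the Cauchy–Schwarz inequality, $|C^*\cap T|\ge v(C^*)^2/k\gtrsim t$. At most two of these elements lie in $Q$. Hence $|C^*|^2\le4\Lambda/|C^*\triangle Q|\lesssim t^2$.

*Step 3: the noise at $i$ and $j$.* We claim that
$$|\xi(p\to C)|\lesssim|C|+kt\,n^{-\eta}\qquad\forall p\in\{i,j\}\ \ \forall C\in\Pi.\tag{14}$$
In Case I, apply (11) with the block $Q$ matched to $C$, or with $Q=\emptyset$ if there is none. By Lemma 3.1, the bound is $\lesssim|C|+\sqrt\Lambda$. Moreover, $\sqrt\Lambda\lesssim kt\sqrt{L/k}\le kt\,n^{-\eta}$.

In Case II, apply (11) with $Q=B$ if $C=C^*$, and with $Q=\emptyset$ otherwise. By (13) and Lemma 6.2, $|C\triangle Q|\le2\theta n$. So the bound is $\lesssim\theta n^{3/2}\le kt\,n^{-\eta}$.

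*Step 4: moving one element.* Let $p\in\{i,j\}$, $C\in\Pi$ and $Y=C\setminus\{p\}$. Then
$$\bar c(p\to C)=\tfrac12|Y|(|Y|+1)-O(m^2),\qquad w(p\to C)=\tfrac12v_p\,v(Y)^2+O(k).$$
Recall that $\lambda V^2\gtrsim\sigma kt$. By (14), (8) and the inequality of arithmetic and geometric means,
$$\sigma|\xi(p\to C)|\le\tfrac12|Y|^2+o(\lambda V^2).$$
Also, $m^2+\lambda k=o(\lambda V^2)$. Hence
$$-o(\lambda V^2)\le c(p\to C)+\tfrac\lambda2v_p\,v(Y)^2\le2|Y|^2+o(\lambda V^2).$$
Step 2 and (8) give $|C^*|^2=o(\lambda V^2)$. With (13), we obtain
$$c(p\to C^*)=\big(-\tfrac12v_p+o(1)\big)\lambda V^2,\qquad c(p\to C)\ge-o(\lambda V^2)\quad\text{for }C\ne C^*.$$
If $v_p=1$, then $p\in C^*$, since otherwise moving $p$ there would improve $\Pi$. If $v_p=-1$, then $p\notin C^*$, since otherwise making $p$ a singleton would improve $\Pi$. So $i\in C^*$, and $j\in C^*$ exactly if $\beta=0$. ∎

### 6.3 From One Variable to a Test

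An algorithm may choose which variable it fixes, and it may succeed only rarely. The fresh noise $z$ in (9) deals with both issues. We use a special case of Borell's reverse hypercontractive inequality [18, 19]: if $h,z$ are independent standard Gaussian vectors and $g=\frac12h+\frac{\sqrt3}2z$, then for all measurable sets $A,A'$,
$$\Pr[g\in A,\ h\in A']\ge\Pr[g\in A]^2\,\Pr[h\in A']^2.\tag{15}$$

*Proof of Theorem 1.4.* Suppose that some algorithm violates the claim. By the pigeonhole principle, there is an integer $a$ with the following property. For infinitely many $n$, some equation $x_{ij}=\beta$, with $ij$ as in the theorem, is reported with probability at least $2n^{-a}$.

Given a hypergraph, we perform $n^3$ *rounds* for every pair $ij$ as in the theorem and every $\beta$. In a round, we relabel the vertices uniformly at random and construct $h$ by (9). We then run the algorithm on $c$ for $n^{3a+5}$ independent choices of $z$. The round *succeeds* if some run reports $x_{ij}=\beta$. We answer "no clique" exactly if all rounds succeed for some $(ij,\beta)$. This takes polynomial time.

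Suppose there is no clique, and consider the equation from the first paragraph. Let $A$ be the set of all $g$ for which it is reported with probability at least $n^{-a}$. Then $\Pr[g\in A]\ge n^{-a}$. Let $A'$ be the set of all $h$ with $\Pr[g\in A\mid h]<n^{-2a-4}$. By (15),
$$n^{-2a-4}\Pr[h\in A']\ge n^{-2a}\Pr[h\in A']^2,$$
so $\Pr[h\in A']\le n^{-4}$. If $h\notin A'$, each run reports the equation with probability at least $n^{-3a-4}$. Hence all rounds succeed with probability at least $1-n^3(n^{-4}+e^{-n})$.

Suppose there is a clique, and consider any $(ij,\beta)$. In each round, independently, the relabeling puts $i$ and $j$ into the clique with probability at least $n^{-2}$. So some round does this with probability at least $1-e^{-n}$. By Proposition 6.4 and a union bound over all runs, no such round succeeds, with overwhelming probability. A union bound over $(ij,\beta)$ shows that the test is correct with high probability.

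This contradicts Conjecture 6.1. ∎

## 7 The Partition Dataset

We now justify the table in Section 1. Let $\sigma=n^\alpha$ with fixed $0<\alpha<1$. Let $\mathcal P$ have four blocks with sizes in the ratio $1:2:2:3$, as in [1]. They cover either all of $S$, or half of $S$ with the other elements being outliers. Let $(\alpha_1,\alpha_2)=(\frac34,1)$ in the first case and $(\frac35,\frac7{10})$ in the second.

**Corollary 7.1.**

(a) If $\alpha<\alpha_1$, Algorithm 1 certifies the four blocks with high probability.

(b) If $\alpha>\alpha_1$ and Conjecture 6.1 holds, every polynomial-time partial optimality algorithm fixes no variable, with overwhelming probability.

(c) If $\alpha<\alpha_2$, then with high probability the four blocks belong to every optimal partition and can be computed in polynomial time, given $\sigma$.

*Proof.* Claims (a) and (b) follow from Theorems 1.3 and 1.4.

For (c), let $\mathcal R$ consist of the four blocks. Then $E$ is $\sigma\hat g$ plus a diagonal tensor with entries $\pm1$. By the bound $\|\hat g\|=O(\sqrt n)$ and the other estimates of Lemma 5.1, conditions (1) and (2) hold with $b=O(\sigma^{2/3}n^{1/3})=o(n)$. Without outliers, Proposition 4.1 applies. With outliers, $\sigma b\sqrt{n\log n}=o(n^2)$ for $\alpha<7/10$, so Proposition 4.3 applies.

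To compute the blocks, form $c\pm\sigma z$ with $z$ standard Gaussian. These are independent planted instances with noise level $\sqrt2\sigma$. Let $M^\pm=\bar M+N^\pm$ be their matrices from Section 5.2. By Lemma 5.1, $\|N^\pm\|=O(\sigma n)=o(n^2)$. The matrix $\bar M$ has four eigenvalues of order $n^2$, with eigenvectors $\mathbb 1_R$, and its other eigenvalues are $O(n)$. So the projector $P$ onto the top four eigenvectors of $M^+$ is within $o(1)$ of the projector onto the span of the $\mathbb 1_R$.

By independence, all columns of $PN^-$ have norm $O(\sigma\sqrt{n\log n})=o(n^{3/2})$. Thus column $p$ of $PM^-$ is within $o(n^{3/2})$ of $|R|\mathbb 1_R$ if $p\in R\in\mathcal R$, and of $0$ if $p$ is an outlier. These vectors are $\Omega(n^{3/2})$ apart, so grouping nearby columns recovers the blocks. ∎

**Proposition 7.2.** For every $\mathcal P$ and $\sigma\ge1$, with high probability, the conditions tested in [1] (Propositions 4.1–4.6 and Corollaries 4.9, 4.10 and 4.12 there) fix nothing.

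*Proof.* A non-empty set $R\subsetneq S$ cuts $|R|(n-|R|)(n-2)/2$ triples. Each has cost at most $-\sigma$ with probability bounded away from zero. By Chernoff and union bounds, the negative parts of their costs sum to $\Omega(\sigma n^2)$, for all such $R$ simultaneously.

Each listed condition requires such a sum to be at most a constant times a sum of $O(n)$ values $|c_e|$, which is $O(\sigma n\sqrt{\log n})$. For Corollary 4.12 of [1], this holds because all costs inside $R$ must be non-positive, which forces $|R|=O(\sqrt{\log n})$ by a union bound. ∎

## 8 Conclusion

Efficient partial optimality for cubic correlation clustering tolerates noise that grows polynomially with the instance. Under the hypergraphic planted clique conjecture, it ends at two thresholds, one for a whole partition and one for a cluster among outliers. Beyond them, an optimal solution can remain easy to find although not one of its variables can be certified.

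Only Theorem 1.4 and Corollary 7.1(b) depend on the conjecture. The bounds match up to factors $n^\varepsilon$. They do not determine the threshold when small blocks are present but cover only $o(n)$ elements. Our guarantees are asymptotic, and we have not implemented Algorithm 1. Sparse instances and the geometric instances of [1] remain open.
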